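# On the Decoding Delay of Network Alignment with Random Kernels in Multiple Unicast Networks with Delays

Claude

*Autonomous unpublished manuscript*

*Abstract*—Ganesan et al. (arXiv:1203.5915) carried Precoding Based Network Alignment (PBNA) over to three-session networks with delays by holding the local encoding kernels (LEKs) fixed over blocks of $k$ slots. Each block has a cyclic prefix, which costs a rate of order $1/k$. We ask how much of this loss a code of length $N$ can recover when the LEKs are random, nonzero and known to all terminals. We construct a four-session network in which only a logarithmic factor can be recovered. For every fixed field of size $2^\mu\ge4$, every fixed error probability in $(0,1)$, and $1\le k\le N^{1/8}$, the best symmetric rate of any code at the terminals, linear or not, is $\frac12-\Theta\big(\frac{1}{k\log N}\big)$ as $N\to\infty$. The cause is one extra unit of delay on one link, without which the gap to $\frac12$ is at most $O(\sqrt{k/N})$. When the field size tends to infinity, every PBNA scheme for this network has gap at least $1/(48k\lceil\log_{k+1}N\rceil)$. For fixed $k$, its decoding delay is therefore exponential in the inverse gap.

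## I. INTRODUCTION

Network coding [1], in the algebraic form of [2], turns a multiple unicast network into a linear interference channel. Das et al. [4] let the intermediate nodes code at random and applied the interference alignment scheme of Cadambe and Jafar [3] at the terminals. Under certain conditions this method, known as PBNA, gives each of three sessions a rate close to $\frac12$. Meng et al. [5] reduced those conditions to a finite test.

Link delays were brought into this setting by Bavirisetti et al. [6], through a cyclic prefix (CP) and the Discrete Fourier Transform (DFT). Ganesan, Bavirisetti and Rajan [7] changed the LEKs once per block and gave every block its own CP. They showed that this scheme is feasible under the same conditions as in the instantaneous network. With blocks of $k$ slots, the prefixes cost a rate of order $1/k$. Both [7] and its journal version [8] name the decoding delay as the drawback of the scheme, in comparison with schemes whose LEKs change in every slot.

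Without link delays, the delay of alignment for a fixed number of users is polynomial in $1/\delta$, where $\delta$ is the gap to rate $\frac12$. The scheme of [3] shows this for generic channel gains, and ergodic alignment [11] shows it over a fixed finite field. For linear schemes, Bresler and Tse [9] proved that three users need order $1/\delta$ channel realizations. Li and Özgür [10] proved that four or more users need $\Omega(1/\delta^2)$, which is the earlier result closest to ours. Johnson et al. [12] ask for the shortest delay of an arbitrary scheme over a finite field, and leave the question open. We know of no earlier superpolynomial lower bound for a fixed number of users.

We show that link delays lead to such a bound. The LEKs are assumed to be independent, uniform on the nonzero field elements, and redrawn every $k\ge1$ slots. Our results are these.

- For one four-session network, over any fixed field of size $2^\mu\ge 4$ and at any fixed error probability, the best code of length $N$ has gap $\Theta(1/(k\log N))$, for large $N$ and $k\le N^{1/8}$ (Theorem 2). The lower bound covers nonlinear codes that know all LEKs in advance.
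- For the same network, with field size tending to infinity, PBNA needs length more than $(k+1)^{m/48-1}$ to reach gap $1/(mk)$ (Theorem 3). Length at most $(6mk)^{13m}$ suffices (Proposition 2). So a loss of order $1/k$, as in [7], is unavoidable at any delay polynomial in $k$.
- For three-session networks that are feasible under Case 1 of [7], again with field size tending to infinity, length $O(1/\delta^2)$ suffices for every fixed network and fixed $k$ (Proposition 1). This is a short consequence of [6], [7], included for comparison.

Several ideas in the proofs come from elsewhere. Alignment width and the argument of Lemma 1 are from [10]. Additive combinatorics was used in interference channel converses by Etkin and Ordentlich [13]. We use the polynomial Freiman–Ruzsa theorem [14], which Abbe et al. [16] have combined with an invariant subspace argument to study Reed–Muller codes. The exponential growth is an analogue of that of almost invariant sets and subspaces for lamplighter groups [17], [18]. Lemma 3 is an elementary relative of the almost invariant subspace theorems of [19], and Lemma 6 adapts Langton's semistable reduction [20].

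Section II describes the network and recalls the result we need from additive combinatorics. Section III gives the schemes, Section IV proves the lower bounds, and Section V lists what remains open.

*Notations:* The field size is $q=2^\mu\ge4$, and $\mathbb K_0$ is the algebraic closure of $\mathbb F_2$. For subspaces of equal finite dimension, $\rho(U,V)=\dim U-\dim(U\cap V)$. This is a metric, and invertible linear maps preserve it.

## II. BACKGROUND

A node with one incoming link forwards what it receives. Every other intermediate node sends linear combinations of its incoming symbols, and the coefficients are the LEKs. Block $l\in\mathbb Z$ consists of the slots $lk,\dots,lk+k-1$. Each LEK is constant within a block, and all these values are independent and uniform on $\mathbb F_q^*$.

### A. The Four-Session Network

The network $\mathcal N$ has sources $S_i$, destinations $T_j$, and links $S_i\to u_i$, $u_i\to v_j$ and $v_j\to T_j$, for $1\le i,j\le4$. Every link carries one symbol per slot, so every source-destination min-cut is one. The link $u_3\to v_2$ has delay two, and all others have delay one. After removing the delay common to all paths,

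$$Y_j(t)=\sum_{i=1}^4h_{ij}(t)\,X_i(t-d_{ij}),\tag{1}$$

where the $h_{ij}$ are the LEKs at $v_j$, $d_{32}=1$, and all other $d_{ij}$ are zero.

We write (1) as $Y_j=\sum_iM_{ij}X_i$. Each $M_{ij}$ is an invertible operator on the finitely supported sequences indexed by $\mathbb Z$. It is diagonal, except that $M_{32}$ is a unit shift followed by a diagonal operator. We identify $\mathbb F_q^N$ with the sequences supported on slots $0,\dots,N-1$.

*Definition 1:* In a *code* of length $N\ge2$, the sources hold independent messages, each uniform on a set of size $J$. They are silent outside slots $0,\dots,N-2$, so that every $Y_j$ lies in $\mathbb F_q^N$. Destination $T_j$ estimates the message of $S_j$ from $Y_j$. Encoders and decoders are arbitrary maps, and may depend on the LEKs of all $N$ slots. The *rate* is $R=(\log_qJ)/N$, the *gap* is $\frac12-R$, and the *decoding delay* is $N$. The *error probability* is the probability, over messages and LEKs, that some destination errs.

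*Definition 2:* For given LEKs, an *$(N,n)$ PBNA scheme* consists of $n$-dimensional spaces $V_1,\dots,V_4$ of sequences supported on slots $0,\dots,N-2$, such that

$$M_{jj}V_j\cap\sum_{i\ne j}M_{ij}V_i=0\quad\text{for every }j.\tag{2}$$

Its rate is $n/N$.

CP insertion, the DFT and precoding are linear, so Definition 2 allows any combination of them.

### B. Review of a Result from Additive Combinatorics

For finite subsets $A,A'$ of an $\mathbb F_2$-vector space, let $\mathcal E(A,A')$ count the solutions of $a+a'=b+b'$ with $a,b\in A$ and $a',b'\in A'$. Put $\mathcal E(A)=\mathcal E(A,A)$. Then $\mathcal E(A)\le|A|^3$, and the Cauchy–Schwarz inequality gives $\mathcal E(A,A')^2\le\mathcal E(A)\mathcal E(A')$.

*Theorem 1 ([14], [15]):* There is an absolute constant $c_0$ with the following property. If $A$ is nonempty, $\kappa\ge2$ and $\mathcal E(A)\ge|A|^3/\kappa$, then some coset of a subspace of cardinality at most $|A|$ contains at least $\kappa^{-c_0}|A|$ elements of $A$.

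This combines two results. The Balog–Szemerédi–Gowers theorem [15, Sec. 2.5] gives $A'\subseteq A$ with $|A'|\ge\kappa^{-O(1)}|A|$ and $|A'+A'|\le\kappa^{O(1)}|A'|$. By [14, Theorem 1.2], a set with $|A'+A'|\le\kappa'|A'|$ is covered by at most $2\kappa'^{12}$ cosets of a subspace of cardinality at most $|A'|$.

## III. ALIGNMENT OVER FRAMES OF SEVERAL BLOCKS

The schemes in this section group consecutive blocks into *frames*. They spend one prefix or guard slot per frame instead of one per block.

### A. Three Sessions

Consider an acyclic three-session network with largest path delay $d\ge1$. Let $m_{ij}$ be the transfer polynomials, in the LEKs, of its instantaneous version. Assume that all nine are nonzero, and put

$$\eta=\frac{m_{21}m_{32}m_{13}}{m_{31}m_{23}m_{12}},\quad b_1=\frac{m_{21}m_{13}}{m_{11}m_{23}},\quad b_2=\frac{m_{22}m_{13}}{m_{12}m_{23}},\quad b_3=\frac{m_{33}m_{12}}{m_{13}m_{32}}.$$

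The hypothesis below is the feasibility condition for Case 1 of [7].

*Proposition 1:* Suppose that $\eta$ is not constant and that no $b_i$ lies in $\mathbb K_0(\eta)$. For every $k\ge1$ and $0<\delta<\frac12$, there is a linear scheme with gap at most $\delta$ and length $O(k/\delta+d/\delta^2)$ whose success probability tends to one as $q\to\infty$.

*Proof:* Let $n=\lceil1/\delta\rceil$, and let $\ell$ be the least multiple of $k$ with $\ell\ge(d+1)/\delta$. Use $2n+1$ frames of $\ell$ slots. Give each frame a CP of length $d$ or $d+1$, chosen so that the remaining length $\ell'$ is odd. After CP removal, the transfer matrices $G_{ij}$ are square of order $(2n+1)\ell'$.

Let $W$ be a stack of $2n+1$ identity matrices of order $\ell'$. Put $U=G_{12}^{-1}G_{32}G_{31}^{-1}G_{21}G_{23}^{-1}G_{13}$, and use the precoders

$$P_1=[W\ \cdots\ U^nW],\quad P_2=G_{23}^{-1}G_{13}[W\ \cdots\ U^{n-1}W],\quad P_3=G_{32}^{-1}G_{12}[UW\ \cdots\ U^nW].$$

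Then $G_{31}P_3=G_{21}P_2$. The columns of $G_{32}P_3$ are among those of $G_{12}P_1$, and the columns of $G_{23}P_2$ are among those of $G_{13}P_1$. These identities do not use commutativity. Decoding succeeds if the $G_{ij}$ and the matrices

$$[G_{11}P_1\ \ G_{21}P_2],\qquad[G_{22}P_2\ \ G_{12}P_1],\qquad[G_{33}P_3\ \ G_{13}P_1]\tag{3}$$

are nonsingular. Their determinants are rational functions of the LEKs. By the Schwartz–Zippel lemma, it suffices to find one assignment over $\mathbb K_0$ at which all are defined and nonzero.

Take the LEKs constant on each frame. The DFT of length $\ell'$ then diagonalizes all $G_{ij}$. At any one frequency, rescaling the LEKs turns the transfer functions into the $m_{ij}$, up to nonzero factors that depend only on $j$. After row scaling, the $i$th matrix of (3) at that frequency lists the values, at the LEKs of the $2n+1$ frames, of $1,\eta,\dots,\eta^n$ and of $b_i$ times $n$ consecutive powers of $\eta$. These $2n+1$ functions are linearly independent by hypothesis. So all the determinants are nonzero for a generic choice.

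The gap is at most $\frac1{4n+2}+\frac{d+1}{2\ell}\le\delta$, and the length is $(2n+1)\ell$. ∎

### B. Four Sessions

We return to $\mathcal N$. The next two schemes apply the methods of [3] and [11] to whole frames. The sources are silent in the last slot of each frame, so frames do not interfere with one another.

*Proposition 2:* Let $m,k\ge1$ be integers with $mk\ge2$. There are $N\le(6mk)^{13m}$ and $n$ with $n/N\ge\frac12-\frac1{mk}$ such that an $(N,n)$ PBNA scheme for $\mathcal N$ exists with probability tending to one as $q\to\infty$.

*Proof:* Use frames of $L=mk$ slots. Let $x_\tau\in\mathbb F_q^{12m}$ list the LEKs $h_{ij}$, $i\ne j$, of frame $\tau$. Let $\nu_e=\binom{e+12m}{12m}$ be the number of monomials of degree at most $e$ in $12m$ variables. Take $e=12mL$, so that $\nu_{e+1}/\nu_e\le1+1/L$, and use $\nu_e+\nu_{e+1}$ frames.

For each of the $L-1$ active positions $t$, source $S_i$ forms a polynomial $p_{i,t}$ of degree at most $e$ from $\nu_e$ data symbols. It sends $p_{i,t}(x_\tau)$ at position $t$ of frame $\tau$. At that position $T_j$ receives $h_\tau\,p_{j,t}(x_\tau)+p(x_\tau)$. Here $h_\tau$ is the current value of $h_{jj}$, and $p$ has degree at most $e+1$ and does not depend on $\tau$.

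This is a square linear system for the coefficients of $p_{j,t}$ and $p$. Its matrix evaluates distinct monomials in $(h,x)$ at independent points, so its determinant is a nonzero polynomial. The Schwartz–Zippel lemma gives the claim on the probability.

The rate is at least $\frac{L-1}{2L+1}\ge\frac12-\frac1L$. The length is at most $3L\nu_e\le3L(3(L+1))^{12m}\le(6L)^{13m}$. ∎

*Proposition 3:* Fix $q$ and $\epsilon\in(0,1)$. For all large $N$ and all $k\le N^{1/8}$, the network $\mathcal N$ has a code of length $N$ with error probability at most $\epsilon$ and gap at most $64/(k\log_qN)$.

*Proof:* Put $m=\lfloor\frac1{32}\log_qN\rfloor$, $L=mk$ and $w=\lfloor N/(2L)\rfloor$. Use two groups of $w$ frames of length $L$. The *state* of a frame is the list of its $16m$ LEKs. It is uniform on a set $\Omega$ with $|\Omega|\le\sqrt N$.

Fix $\omega\in\mathbb F_q\setminus\{0,1\}$. For a state $s$, let $s'$ be obtained by multiplying every $h_{jj}$ by $\omega$. Pair as many frames as possible of the first group in state $s$ with frames of the second group in state $s'$.

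For each $s$, the two counts differ by a variable of mean zero and variance at most $2w/|\Omega|$. The number of unpaired frames in the first group is half the sum of the absolute differences, so its mean is at most $\sqrt{w|\Omega|}$. With probability at least $1-\epsilon$, there are therefore at least $w-\sqrt{w|\Omega|}/\epsilon$ pairs.

Each source sends the same $L-1$ symbols in both frames of a pair. Adding the two outputs at $T_j$ leaves $(1+\omega)h_{jj}(t)X_j(t)$. The gap is at most

$$\frac1{2L}+\frac LN+\frac1\epsilon\sqrt{\frac{L|\Omega|}{N}}.$$

Since $L\le N^{1/8}\log_qN$, this is at most $1/L\le64/(k\log_qN)$ for large $N$. ∎

If $d_{32}$ were zero, no guard slots would be needed between frames. The same pairing with $m=1$ would then give a gap of at most $O(\sqrt{k/N})$, for fixed $q$ and $\epsilon$.

## IV. LOWER BOUNDS ON THE DECODING DELAY

In both four-session schemes, the delay is exponential in the number of blocks per frame. We now show that no other scheme avoids this growth. We begin with the linear algebra common to the two lower bounds.

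*Definition 3:* Fix nonzero LEKs in a field $\mathbb F$, and a subfield $\mathbb F'$. A *$\Delta$-alignment of dimension $n$ over $\mathbb F'$* consists of $\mathbb F'$-subspaces $V_1,\dots,V_4\subseteq\mathbb F^N$ of dimension $n$ such that

$$\rho(M_{ij}V_i,M_{i'j}V_{i'})\le\Delta\ \text{ for distinct }i,i',j,\qquad\dim(M_{11}V_1\cap M_{21}V_2)\le\Delta.$$

All dimensions here are over $\mathbb F'$.

For a finite-dimensional space $V$ and a linear operator $g$, the *width* [10] is $\|g\|_V=\dim(V+gV)-\dim V$. For invertible $g$ it equals $\rho(V,gV)$. Define

$$C=M_{13}^{-1}M_{23}M_{24}^{-1}M_{14},\quad Q=M_{12}^{-1}M_{32}M_{34}^{-1}M_{14},\quad B=M_{13}^{-1}M_{23}M_{21}^{-1}M_{11}.$$

The operators $B$ and $C$ act on each block as scalars. Let $c_l=h_{23}h_{14}/(h_{13}h_{24})$ be the scalar of $C$ on block $l$. The operator $Q$ sends the unit vector at slot $t$ to a nonzero multiple of the unit vector at slot $t+1$. Hence

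$$C_j:=Q^{-jk}CQ^{jk}\quad\text{acts on block }l\text{ as the scalar }c_{l+j}.\tag{4}$$

This is the only use of the slow link. A space that is nearly invariant under $C$ and $Q$ must also be nearly invariant under the LEKs of the following blocks.

*Lemma 1:* In a $\Delta$-alignment of dimension $n$, we have $\|C\|_{V_1}\le2\Delta$, $\|Q\|_{V_1}\le2\Delta$ and $\|B\|_{V_1}\ge n-2\Delta$.

*Proof:* We have $\|C\|_{V_1}=\rho(M_{23}^{-1}M_{13}V_1,\,M_{24}^{-1}M_{14}V_1)$, and both spaces are within $\Delta$ of $V_2$. The same argument with $V_3$ applies to $Q$. Finally, $\|B\|_{V_1}=\rho(M_{23}^{-1}M_{13}V_1,\,M_{21}^{-1}M_{11}V_1)$. The first space is within $\Delta$ of $V_2$, and the second is at distance at least $n-\Delta$ from $V_2$. ∎

*Lemma 2:* Let $C,Q$ be operators on any vector space, with $Q$ invertible and $\|C\|_V,\|Q\|_V\le2\Delta$. Put $C_j=Q^{-jk}CQ^{jk}$. For all polynomials $f_0,\dots,f_{m-1}$ of degree at most $a$,

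$$\|f_0(C_0)\cdots f_{m-1}(C_{m-1})\|_V\le2\Delta\big(ma+2(m-1)k\big).$$

*Proof:* If $g'V\subseteq V+U$, then $gg'V\subseteq gV+gU$. So $\|gg'\|_V\le\|g\|_V+\|g'\|_V$. Also $\|Q^{-1}\|_V=\|Q\|_V$, and adding a scalar to an operator does not change its width. Horner's rule now gives $\|f_j(C)\|_V\le2a\Delta$. The product telescopes to

$$f_0(C)\,Q^{-k}f_1(C)\,Q^{-k}\cdots f_{m-1}(C)\,Q^{(m-1)k},$$

which contains $2(m-1)k$ factors $Q^{\pm1}$. ∎

The bound is linear in $m$, although these products can tell apart exponentially many blocks. The next lemma uses this. Given a decomposition $E=\bigoplus_xE_x$, call a subspace $Z$ *graded* if $Z=\bigoplus_x(Z\cap E_x)$.

*Lemma 3:* Let $E=\bigoplus_xE_x$ be a finite-dimensional space over $\mathbb K_0$, and let $\Sigma\subset\mathbb K_0$ have $a+1$ elements. Suppose that $A_j$ acts on $E_x$ as a scalar $\alpha_{x,j}\in\Sigma$, for $0\le j<m$, and that the words $(\alpha_{x,0},\dots,\alpha_{x,m-1})$ are distinct for distinct $x$. Let $V\subseteq E$ satisfy $\|\prod_jf_j(A_j)\|_V\le r$ for all polynomials $f_j$ over $\mathbb K_0$ of degree at most $a$. Then some graded $Z$ has $\dim Z=\dim V$ and $\rho(V,Z)\le r$.

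*Proof:* Fix a bijection $\phi:\Sigma\to\{0,\dots,a\}$. The weights $w_x=\sum_j(a+1)^j\phi(\alpha_{x,j})$ are distinct. For $s\in\mathbb K_0^*$, choose $f_j$ by interpolation so that $f_j(\alpha)=s^{(a+1)^j\phi(\alpha)}$ on $\Sigma$. Then $\lambda(s)=\prod_jf_j(A_j)$ acts on $E_x$ as $s^{w_x}$.

Take a basis $v_1,\dots,v_n$ of $V$ in echelon form, with coordinates ordered by increasing weight. Let $z_i$ be the nonzero component of $v_i$ of least weight, and let $w(i)$ be that weight. The $z_i$ are linearly independent and span a graded space $Z$.

The vector $v_i(s)=s^{-w(i)}\lambda(s)v_i$ is polynomial in $s$, and $v_i(0)=z_i$. For every $s\ne0$, the matrix $[v_1\cdots v_n\ \ v_1(s)\cdots v_n(s)]$ has rank at most $n+r$. Since $\mathbb K_0$ is infinite, its larger minors vanish identically. Setting $s=0$ gives $\dim(V+Z)\le n+r$. ∎

We treat a fixed field and a growing field in turn.

**Case 1:** The field is fixed and the code is arbitrary. We first extract subspaces from a code.

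*Lemma 4:* There is an absolute constant $c_1\ge1$ with the following property. Fix the LEKs, and suppose that a code of length $N$ with $J$ messages per source succeeds with probability at least $\gamma>0$. Put

$$\Lambda=\max\{2,\ 1/\gamma,\ q^N/J^2\},\qquad\Delta=c_1\log_2\Lambda.$$

Then there is a $\Delta$-alignment over $\mathbb F_2$ of dimension $n\ge\log_2J-\Delta$.

*Proof:* Write $a\gtrsim b$, or $b\lesssim a$, if $a\ge\Lambda^{-O(1)}b$ with an absolute implied constant. We shrink the set of correctly decoded quadruples a bounded number of times, always keeping $\gtrsim J^4$ of them.

*Step 1: Distinct codewords.* Call a message of $S_i$ heavy if more than $8/\gamma$ messages share its codeword. When the other three messages are fixed, $T_i$ is correct for at most one message per codeword. So at most $\gamma J^4/8$ correct quadruples have a heavy $i$th message. Remove these for all $i$.

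Split the remaining messages of each source into at most $8/\gamma$ classes on which the encoder is injective. Keep the product of classes that has the most correct quadruples. We obtain sets $A_i\subseteq\mathbb F_q^N$ with $|A_i|\le J$, and a set $\mathcal G\subseteq A_1\times\dots\times A_4$ with $|\mathcal G|\gtrsim J^4$. On $\mathcal G$, the output $y_j=\sum_iM_{ij}x_i$ determines $x_j$.

*Step 2: Few interference values.* Fix $j$, and write $|\mathcal G|=\theta J^4$ and $z_j=\sum_{i\ne j}M_{ij}x_i$. Let $I_j$ be the set of values of $z_j$ that occur in $\mathcal G$ with at least $\theta J/2$ different $x_j$. At most $J^3\cdot\theta J/2$ quadruples have $z_j\notin I_j$, and we remove them.

The map $(x_j,z_j)\mapsto y_j$ is injective on the pairs that occur. Hence $|I_j|\,\theta J/2\le q^N\le\Lambda J^2$, and so $|I_j|\lesssim J$. Do this for each $j$ in turn.

By fixing the other two coordinates at their most frequent pair of values, we get the following fact. It holds for every subset of $\mathcal G$ of size $\gtrsim J^4$ and all distinct $i,i',j$.

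(F) There are $\gtrsim J^2$ pairs $(x_i,x_{i'})$ occurring in the subset for which $M_{ij}x_i+M_{i'j}x_{i'}$ lies in one translate of $I_j$.

*Step 3: Cosets.* Fix $i$. Let $A\subseteq A_i$ consist of the values of $x_i$ that occur in at least $|\mathcal G|/(2J)$ quadruples. They account for at least half of $\mathcal G$. Apply (F) to those quadruples, with any admissible $i',j$. The Cauchy–Schwarz inequality gives

$$\mathcal E(M_{ij}A,\,M_{i'j}A_{i'})\gtrsim J^4/|I_j|\gtrsim J^3.$$

The operators are additive bijections and $\mathcal E(A_{i'})\le J^3$. Hence $\mathcal E(A)\gtrsim J^3\ge|A|^3$, and also $|A|\gtrsim J$.

By Theorem 1, $\gtrsim J$ elements of $A$ lie in one coset of an $\mathbb F_2$-subspace $V_i\subseteq\mathbb F_q^N$ with $|V_i|\le J$. Keep the quadruples whose $x_i$ is one of these elements. By the definition of $A$, there are $\gtrsim J^4$ of them.

Do this for each $i$ in turn. Then enlarge the $V_i$ to the largest of their dimensions, say $n$. We have $J\lesssim2^n\le J$.

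*Step 4: Alignment.* On a product of cosets of $V_i$ and $V_{i'}$, every nonempty fibre of the map $(x_i,x_{i'})\mapsto M_{ij}x_i+M_{i'j}x_{i'}$ has size $|M_{ij}V_i\cap M_{i'j}V_{i'}|$. Applying (F) to the final set $\mathcal G$ gives

$$|M_{ij}V_i\cap M_{i'j}V_{i'}|\gtrsim J^2/|I_j|\gtrsim2^n.$$

Next fix $x_3,x_4$ so that $\gtrsim J^2$ pairs $(x_1,x_2)$ remain. The output $y_1$ determines $x_1$, and then $x_2$. So these pairs give distinct elements of one coset of $M_{11}V_1+M_{21}V_2$. Therefore $|M_{11}V_1\cap M_{21}V_2|\lesssim2^{2n}/J^2\le1$. Taking logarithms proves the lemma. ∎

Let $\Gamma$ be the group of the $\mu$ automorphisms of $\mathbb F_q$. Call the LEKs *$m$-separating* if the words

$$\big(\sigma(c_l),\dots,\sigma(c_{l+m-1})\big),\qquad0\le l<\lceil N/k\rceil,\quad\sigma\in\Gamma,$$

are distinct for distinct pairs $(l,\sigma)$.

*Lemma 5:* Let $N\ge q$ and $m=\lceil10\log_qN\rceil$. The LEKs are $m$-separating with probability at least $1-1/N$. When they are, every $\Delta$-alignment over $\mathbb F_2$ has dimension $n\le8m(k+q)\Delta$.

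*Proof:* The $c_l$ are independent and uniform on $\mathbb F_q^*$. Consider two distinct pairs $(l,\sigma)$ and $(l',\sigma')$.

- If $l<l'$, equality of the words fixes each $c_{l'+j}$ in terms of an earlier value. This has probability $(q-1)^{-m}\le q^{-m/2}$.
- If $l=l'$, equality puts $m$ values in the fixed field of $\sigma^{-1}\sigma'$, which has at most $\sqrt q$ elements. This also has probability at most $q^{-m/2}$.

There are at most $(N\mu)^2\le N^4$ comparisons, and $q^{-m/2}\le N^{-5}$. This proves the first claim.

For the second, extend scalars from $\mathbb F_2$ to $\mathbb K_0$. This preserves dimensions and widths. The isomorphism $\mathbb F_q\otimes_{\mathbb F_2}\mathbb K_0\cong\mathbb K_0^\Gamma$, given by $x\otimes\beta\mapsto(\sigma(x)\beta)_\sigma$, yields a decomposition

$$\mathbb F_q^N\otimes_{\mathbb F_2}\mathbb K_0=\bigoplus_{l,\sigma}E_{l,\sigma},$$

where $E_{l,\sigma}$ is the $\sigma$-component of the coordinates in block $l$. On $E_{l,\sigma}$ the operator $B$ is a scalar, and by (4) the operator $C_j$ is the scalar $\sigma(c_{l+j})$.

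Apply Lemmas 1–3 to $V=V_1\otimes\mathbb K_0$, with $\Sigma=\mathbb F_q^*$ and $a=q-2$. We get a graded $Z$ with

$$\rho(V,Z)\le r=2\Delta\big(m(q-2)+2(m-1)k\big).$$

Since $BZ=Z$, the triangle inequality gives $\|B\|_V\le2r$. By Lemma 1, $n\le2\Delta+2r\le8m(k+q)\Delta$. ∎

*Theorem 2:* Let $R^*$ be the largest rate of a code of length $N$ for $\mathcal N$ with error probability at most $\epsilon$. There is an absolute constant $c>0$ such that, for every $q=2^\mu\ge4$ and $\epsilon\in(0,1)$, all $N\ge N_0(q,\epsilon)$ and all $1\le k\le N^{1/8}$,

$$\frac{c}{(k+q)\log_qN}\ \le\ \frac12-R^*\ \le\ \frac{64}{k\log_qN}.$$

*Proof:* The right inequality is Proposition 3. We prove the left one with $c=1/(792c_1)$. Consider a code of rate $R=\frac12-\delta$. We may assume $R\ge\frac14$, since otherwise the bound holds.

Put $\gamma=(1-\epsilon)/2$ and take $N\ge\max\{q,1/\gamma\}$. Let $m\le11\log_qN$ be as in Lemma 5. The code succeeds with probability at least $2\gamma$, and the LEKs fail to be $m$-separating with probability at most $\gamma$. So for some $m$-separating LEKs, the code succeeds with probability at least $\gamma$. Lemmas 4 and 5 give

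$$\log_2J\le9c_1m(k+q)\log_2\Lambda,\qquad\text{and hence}\qquad\log_q\Lambda\ge\frac{N}{396\,c_1(k+q)\log_qN}.$$

For large $N$, uniformly in $k\le N^{1/8}$, this forces $\Lambda>1/\gamma\ge2$. Therefore $\Lambda=q^N/J^2=q^{2\delta N}$, and the bound on $\delta$ follows. ∎

Thus the rate tends to $\frac12$ at every error probability, but only logarithmically in the decoding delay. The two bounds differ by a factor depending only on $q$, and by an absolute factor when $k\ge q$.

**Case 2:** The field grows and the scheme is linear. This is the regime of [4], [5], [7]. The $c_l$ now take many different values, so interpolation on them is too costly. We instead move the LEKs to a point where the $c_l$ take only $k+1$ values. Upper bounds on width survive this limit, but the decoding condition (2) may not. The next lemma preserves the part of it that we need.

Let $\mathbb K$ be a discretely valued field with valuation ring $\mathcal O$, uniformizer $\pi$ and residue field $\mathbb K_0$. Split $\mathbb K^N=\bigoplus_lE_l$ by blocks. A *graded lattice* is a sum $\mathcal L=\bigoplus_l\mathcal L_l$, where $\mathcal L_l$ is the $\mathcal O$-span of a basis of $E_l$. The quotient $\overline{\mathcal L}=\mathcal L/\pi\mathcal L$ inherits the decomposition.

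For a subspace $V\subseteq\mathbb K^N$, let $\overline V$ be the image of $V\cap\mathcal L$ in $\overline{\mathcal L}$. It has the same dimension as $V$. If $g\mathcal L\subseteq\mathcal L$, then $\overline V+\bar g\overline V\subseteq\overline{V+gV}$, and so

$$\|\bar g\|_{\overline V}\le\|g\|_V.\tag{5}$$

*Lemma 6:* Suppose that $B$ acts on each $E_l$ as a unit of $\mathcal O$, and that $V\cap BV=0$. Then there is a graded lattice $\mathcal L$ such that $\dim(\overline V\cap Z)\le\frac12\dim Z$ for every graded $Z\subseteq\overline{\mathcal L}$.

*Proof:* Write $[X:Y]$ for the length of the $\mathcal O$-module $X/Y$. Let $\mathcal L^0=\mathcal O^N$. For graded lattices $\mathcal L\supseteq\mathcal L^0$, define the integer

$$\psi(\mathcal L)=2[V\cap\mathcal L:V\cap\mathcal L^0]-[\mathcal L:\mathcal L^0].$$

Put $U=V\oplus BV$ and $\Phi(\mathcal L)=(V\cap\mathcal L)\oplus B(V\cap\mathcal L)$. Since $B\mathcal L=\mathcal L$, we have $\Phi(\mathcal L)\subseteq U\cap\mathcal L$. Therefore

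$$2[V\cap\mathcal L:V\cap\mathcal L^0]=[\Phi(\mathcal L):\Phi(\mathcal L^0)]\le[\mathcal L:\mathcal L^0]+[U\cap\mathcal L^0:\Phi(\mathcal L^0)].$$

The last term is finite, because both modules are lattices of full rank in $U$. So $\psi$ is bounded above, and we choose $\mathcal L$ to maximize it.

Given a graded $Z$, let $\mathcal L'$ be $\pi^{-1}$ times its preimage in $\mathcal L$. This is a graded lattice containing $\mathcal L$, with $[\mathcal L':\mathcal L]=\dim Z$ and $[V\cap\mathcal L':V\cap\mathcal L]=\dim(\overline V\cap Z)$. The inequality $\psi(\mathcal L')\le\psi(\mathcal L)$ is the claim. ∎

*Theorem 3:* Fix $k\ge1$, $N\ge2$ and $n$. If

$$\frac nN>\frac12-\frac1{48\,k\,\lceil\log_{k+1}N\rceil},$$

then the probability that $\mathcal N$ has an $(N,n)$ PBNA scheme tends to zero as $q\to\infty$.

*Proof:* Suppose that the probability does not tend to zero. Put $m=\lceil\log_{k+1}N\rceil$ and $\nu=\lceil N/k\rceil$. Let $h$ list the LEKs of blocks $0,\dots,\nu+m-2$. The other LEKs do not affect (2), and we set them to one.

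*Step 1: A generic scheme.* By quantifier elimination over algebraically closed fields of characteristic two, the statement that all entries of $h$ are nonzero and a scheme exists is equivalent to a Boolean combination of polynomial equations in $h$ over $\mathbb F_2$. Let $P$ be the product of the nonzero polynomials that appear. The statement has the same truth value at all points with $P(h)\ne0$, in all such fields.

A scheme over $\mathbb F_q$ remains one over $\mathbb K_0$, and $\Pr[P(h)=0]\le\deg P/(q-1)$. By our supposition, a scheme must therefore exist, over the algebraic closure, whenever $P(h)\neq0$.

*Step 2: Specialization.* Choose $\Sigma\subset\mathbb K_0^*$ with $k+1$ elements. Since $\nu\le(k+1)^m$, a de Bruijn sequence gives $c^*_0,\dots,c^*_{\nu+m-2}\in\Sigma$ whose $\nu$ windows of length $m$ are distinct. Let $h^*$ have $h_{14}=c_l^*$ in block $l$, and all other entries one.

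Choose $h'$ over $\mathbb K_0$ with $P(h^*+h')\ne0$, and put $h=h^*+zh'$ for an indeterminate $z$. Then $P(h)\ne0$, so a scheme $V_1,\dots,V_4$ exists over a finite extension $\mathbb K$ of $\mathbb K_0((z))$. This field is discretely valued, with residue field $\mathbb K_0$. All LEKs are units, and $c_l$ has residue $c_l^*$.

*Step 3: Widths.* By (2), the interference at each destination has dimension at most $N-n$. So the $V_i$ form a $\Delta$-alignment over $\mathbb K$ with $\Delta=N-2n\ge0$. Put

$$V=V_1\cap M_{13}^{-1}M_{23}V_2.$$

Then $\dim V\ge n-\Delta$, and so $\|g\|_V\le\|g\|_{V_1}+\Delta$ for every $g$. The invertible map $M_{21}M_{23}^{-1}M_{13}$ sends $V$ into $M_{21}V_2$ and $BV$ into $M_{11}V_1$. By (2), $V\cap BV=0$.

For polynomials $f_j$ over $\mathbb K_0$ of degree at most $k$, Lemmas 1 and 2 give

$$\Big\|\prod_{j<m}f_j(C_j)\Big\|_V\le2\Delta(3mk-2k)+\Delta\le r:=(6mk-3)\Delta.$$

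*Step 4: Reduction.* Take $\mathcal L$ from Lemma 6. Each $C_j$ preserves $\mathcal L$ and acts on the $l$th summand of $\overline{\mathcal L}$ as $c^*_{l+j}$. By (5) and Lemma 3, some graded $Z$ of dimension $\dim V$ has $\dim(\overline V\cap Z)\ge\dim V-r$. Lemma 6 then gives $\dim V\le2r$.

Thus $n\le(12mk-5)\Delta$ and $N=2n+\Delta\le24mk\Delta$. The gap is $\Delta/(2N)\ge1/(48mk)$, contrary to the hypothesis. ∎

In particular, a gap of at most $1/(mk)$, for any $m\ge1$, requires $N>(k+1)^{m/48-1}$. Together with Proposition 2, this shows that the least length is $(k+1)^{\Theta(m)}$ in the range $96\le m\le k$.

## V. CONCLUSION

For the three-session networks of Proposition 1, over large fields, the loss from placing a CP in every block can be removed at polynomial delay. In the four-session network $\mathcal N$, reducing that loss by a factor $m$ requires a delay exponential in $m$. This holds for PBNA over large fields and, in the range of Theorem 2, for all codes over a fixed field. For this network and small gaps, the comparison made in [7], [8] is reversed: random LEKs that change in every slot force exponential delay, while long blocks allow polynomial delay.

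The lower bounds concern random LEKs, and do not apply when the designer may choose them. Three questions remain open. For fixed $k$ and large fields, the logarithm of the least delay for gap $\delta$ is only placed between $\Omega(1/\delta)$ and $O(\delta^{-1}\log\delta^{-1})$. We do not know whether $k+q$ can be replaced by $k$ in Theorem 2. Finally, Proposition 1 does not cover constant $\eta$ or a fixed field.
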